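# Design-Free Accuracy of the Volume of Tube Formula for Cubic Penalized Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed model bands for penalized splines take their critical value $c$ from the volume of tube formula $T(c)$, an upper bound for the posterior probability of leaving the band. We ask how wasteful an unfavourable design can make this bound. We treat cubic splines with the second derivative penalty and given variance components. The knots are quasi-uniform and fine relative to the penalty, and the smoothing spline is included. The posterior probability of the band is shown to be $e^{-T(c)}$ up to an error of order $\min\{T(c),1\}/c$, uniformly over all designs and smoothing parameters. This order cannot be improved. The statement is false for the fixed effect band, and also if the knots are not fine enough. For regular designs and sufficiently many knots the relative error is of order $c^{-2}$, and we find its exact constant.

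*Key words and phrases.* Credible band; Mixed model; Poisson approximation; Rice formula; Smoothing spline; Volume of tube.

## 1 Introduction

Penalized splines, introduced by O'Sullivan (1986) and Eilers and Marx (1996), owe much of their popularity to their representation as mixed models, see Ruppert et al. (2003). In this representation the estimation error is a centred Gaussian process. A simultaneous band then requires a quantile of its standardized maximum. Krivobokova, Kneib and Claeskens (2010) obtained this quantile from the volume of tube formula, and found the resulting bands to be nearly the same as those from posterior simulation. They did not study how the remainder of the formula depends on the design, the knots and the smoothing parameter.

The formula goes back to Hotelling (1939). Naiman (1986) showed that it is conservative for curves, and Sun and Loader (1994) applied it to linear smoothers. Its remainder was studied by Sun (1993), Takemura and Kuriki (2002) and Taylor et al. (2005). For a fixed, twice differentiable and nondegenerate process the relative error is exponentially small, at a rate governed by the critical radius of the underlying manifold. Polynomial errors are known to arise from nonconvex corners of the index set (Takemura and Kuriki, 2003; Azaïs and Pham, 2016). On long intervals the formula has to be combined with a Poisson approximation, for which Kratz and Rootzén (1997) gave rates in the stationary case.

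These results give no bound that is uniform over spline models. The process is not stationary, and with many knots it approaches a process that is differentiable only once. Moreover, clusters and gaps in the design can make the manifold almost touch its antipodal image. Related statistical work addresses other questions. Yang et al. (2017) and Yoo and van der Vaart (2017) studied the frequentist coverage of credible bands under regular designs. Kuriki and Wynn (2019) chose designs that minimize the length of the manifold. Bastian (2026) determined when crossing bounds give bands of parametric width for rough functional data.

Here we ask whether some design can make the formula fail. For the cubic mixed model with sufficiently fine, quasi-uniform knots the answer is no. After the Poisson correction the relative error is $O(1/c)$, with no assumption on the distribution of the design points, and this order is attained. For the smoother process behind the fixed effect band the answer is yes. We also compute the leading error term for regular designs. The proofs use the classical method of counting pairs of crossings (Azaïs and Wschebor, 2009). The main new ingredient is a description of the local geometry of the mixed model manifold that holds for every design.

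Section 2 fixes the setting. Arbitrary designs are treated in Section 3 and regular ones in Section 4. A discussion follows in Section 5, and all proofs are collected in the appendix.

## 2 Mixed model bands and the volume of tube formula

### 2.1 The error process

Let $Y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$, with independent $N(0,\sigma_\epsilon^2)$ errors. The points $x_i\in[a,b]$ may have ties, but at least two of them are distinct. Let $\mathcal H$ be the space of cubic splines with knots $a=\tau_0<\dots<\tau_{K+1}=b$. The estimator $\tilde f$ minimizes $\sum_i\{Y_i-k(x_i)\}^2+\lambda\int (k'')^2$ over $k\in\mathcal H$, where $\lambda>0$. We also allow $\mathcal H$ to be the Sobolev space $W_2^2[a,b]$. This gives the smoothing spline, and we then write $K=\infty$.

Denote by $\boldsymbol P(x)$ the row vector of basis functions, by $\boldsymbol P$ the design matrix and by $\boldsymbol D$ the penalty matrix. In the mixed model with $\lambda=\sigma_\epsilon^2/\sigma_u^2$, the process $G=(f-\tilde f)/\sigma_u$ is centred Gaussian with covariance $\lambda\boldsymbol P(x)(\boldsymbol P^t\boldsymbol P+\lambda\boldsymbol D)^{-1}\boldsymbol P(y)^t$. This is also its posterior law when the linear part has a flat prior. The covariance is the reproducing kernel of $\mathcal H$ for the norm

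$$\|k\|^2=\int k^2\,d\mu+\int_a^b(k'')^2dx,\qquad \mu=\lambda^{-1}\sum_{i=1}^n\delta_{x_i}.$$

For $K=\infty$ the same description gives the posterior of Wahba (1978). The paths of $G$ are continuously differentiable. Define

$$\sigma^2(x)=\operatorname{var}G(x),\qquad r(x)=\operatorname{var}G'(x),\qquad h(x)=\operatorname{var}\{G'(x)\mid G(x)\}.$$

The derivative of $Z=G/\sigma$ has standard deviation $s=\sqrt h/\sigma$, so the mixed model manifold has length $\kappa=\int_a^bs(x)\,dx$. The posterior probability of the band $\tilde f(x)\pm c\,\sigma_u\sigma(x)$ and the tube formula are, respectively,

$$\Pi(c)=P\Big(\max_{x\in[a,b]}|Z(x)|\le c\Big),\qquad T(c)=\frac{\kappa}{\pi}e^{-c^2/2}+2\{1-\Phi(c)\}.$$

One always has $1-\Pi(c)\le T(c)$. The marginal mixed model band of Krivobokova et al. (2010) uses the solution $c_\alpha$ of $T(c_\alpha)=\alpha$.

### 2.2 Conditions on the knots

Let $\Delta=\max_j(\tau_{j+1}-\tau_j)$. For a constant $M\ge1$ we assume the following.

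**(K1)** Every knot interval has length at least $\Delta/M$.

**(K2)** Every closed knot interval contains at most $M\lambda/\Delta^3$ design points, counted with multiplicity.

For $K=\infty$ we put $\Delta=0$, and both conditions are void. Condition (K2) is a local version of the many-knots scenario of Claeskens et al. (2009). For evenly spread data on $[0,1]$ with $K\le n$, it says that $K^4\lambda/n$ is bounded away from zero. For equidistant knots on $[0,1]$ with $(K+1)^3\ge n/\lambda$, it holds with $M=1$ whatever the design.

## 3 Accuracy for arbitrary designs

### 3.1 Bands based on the marginal mixed model

Our main result is not asymptotic.

**Theorem 1** *Under (K1) and (K2) there is a constant $C$, depending only on $M$, such that for all $c>0$*

$$\big|\Pi(c)-e^{-T(c)}\big|\le \frac{C}{c}\min\{T(c),1\}.\tag{1}$$

*Moreover, the ratio of $\kappa$ to $1+\int_a^bdx/r(x)$ lies between $1/C$ and $C$. For $K=\infty$ the constant is absolute.*

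Thus the band of nominal level $1-\alpha$ has posterior probability $e^{-\alpha}+O(\alpha/c_\alpha)$, uniformly in the design. For $\alpha\le1/2$, solving $T(c)=-\log(1-\alpha)$ instead gives probability $1-\alpha+O(\alpha/c)$. Since (1) is uniform in $\lambda$, it also applies to the posterior with estimated variance components plugged in, whenever (K2) holds for the estimate.

The order $1/c$ is attained already by an equidistant design with little smoothing.

**Theorem 2** *Let $K=\infty$, $[a,b]=[0,n+1]$, $x_i=i$ and $\alpha\in(0,1)$. There is an absolute constant $C$ such that, for all large $n$ and all $\lambda\le\lambda_0(n,\alpha)$,*

$$|c_\alpha^2-2\log(n/\alpha)|\le C\qquad\text{and}\qquad\Pi(c_\alpha)-e^{-\alpha}\ge\frac{\alpha}{Cc_\alpha}.$$

Near a very precise observation the manifold runs through almost half of a great circle. The two ends of this arc describe almost the same two-sided event, which the formula counts twice. By Theorem 1, no design causes a loss of larger order.

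### 3.2 Fixed effect bands and bands with few knots

Write $\tilde f(x)=\boldsymbol l(x)^t\boldsymbol Y$. The fixed effect band is $\tilde f(x)\pm c\,\sigma_\epsilon|\boldsymbol l(x)|$, where $|\cdot|$ is the Euclidean norm. Its critical value solves the tube equation with $\kappa$ replaced by the length of the curve $\boldsymbol l(x)/|\boldsymbol l(x)|$. To leave the bias aside, we regard it as a band for $E\tilde f$.

**Theorem 3** *Let $\alpha,\eta\in(0,1)$.*

*(a) There are a design and a $\lambda$ for which the fixed effect band of the cubic smoothing spline, at nominal level $1-\alpha$, has critical value above $1/\eta$ and contains $E\tilde f$ with probability above $1-\eta$.*

*(b) There are a design, a $\lambda$ and knots satisfying (K1) with $M=2$, for which $c_\alpha>1/\eta$ and $\Pi(c_\alpha)>1-\eta$.*

Hence (1) has no fixed effect analogue, and (K2) cannot be dropped. In both examples a single observation dominates the error over almost the whole interval. Under (K1) and (K2) the mixed model error has too much local variability for this to happen.

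## 4 Accuracy for regular designs

Under (K1) and (K2) the ratio $\sigma^2/r^3$ is bounded above, see Lemma 1. In the example of Theorem 2 it is close to zero at the design points. If this is excluded, the error is smaller and can be computed. Let

$$\Gamma=\int_a^b\frac{\sigma(x)}{h(x)^{5/2}}\,dx.$$

**Theorem 4** *Consider a sequence of models satisfying (K1), (K2) and $\min_x\sigma^2(x)/r^3(x)\ge1/M$, with $M$ fixed. Let $c\to\infty$ such that $c^2\Delta/\min_xr(x)\to0$. Then*

$$\Pi(c)=\exp\Big\{-T(c)+\frac{\Gamma e^{-c^2/2}}{24\pi c^2}\Big\}+o\Big(\frac{\min\{T(c),1\}}{c^2}\Big).$$

*In particular, for $K=\infty$ and every fixed design and $\lambda$, as $c\to\infty$,*

$$P\Big(\max_x|Z(x)|>c\Big)=\frac1\pi\Big\{\kappa-\frac{\Gamma+o(1)}{24c^2}\Big\}e^{-c^2/2}+2\{1-\Phi(c)\}.$$

So the tube formula is never exponentially accurate for the posterior of a cubic smoothing spline. The new term counts paths that return to the band slowly and leave it again at once. Such clustering is known for the zeros of once differentiable stationary processes (Slepian, 1963; Wong, 1966). The constant $1/24$ comes from a return probability for integrated Brownian motion with drift, due to Burkhardt (2008) and based on McKean (1963).

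In the usual asymptotic scenario the relative correction is free of the design density.

**Corollary 1** *Fix $[a,b]$ and $\alpha\in(0,1)$, and let $\beta=(\lambda/n)^{1/4}\to0$. Suppose that the empirical distribution function of the design satisfies $\sup|F_n-F|=o(\beta)$, where $F$ has a continuous positive density on $[a,b]$. Assume (K1) and $\Delta\log(1/\beta)=o(\beta)$. Then*

$$\kappa\sim\frac1\beta\int_a^bF'(x)^{1/4}dx,\qquad \Pi(c_\alpha)=\exp\Big[-\alpha\Big\{1-\frac{1+o(1)}{3c_\alpha^2}\Big\}\Big].$$

The conditions follow from assumptions (A1)–(A3) of Krivobokova et al. (2010) when $\lambda$ is of order $n^{1/5}$. In that case the length is of order $n^{1/5}$, which sharpens their bound $O(K)$.

## 5 Discussion

For cubic splines under (K1) and (K2), the mixed model manifold has a property that the fixed effect manifold lacks: no design can make the tube formula wasteful at high levels. This supports the use of the formula in place of posterior simulation. For regular designs the loss is small. At the critical value $3.38$, reported by Krivobokova et al. (2010) for the fossil data, the factor $1/(3c^2)$ is about $3\%$.

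The results concern the Gaussian probability that the formula is meant to approximate. They do not address the bias at a fixed $f$, or the sampling variability of estimated variance components. We have not evaluated the constant in (1). Whether (1) holds for penalties of higher order remains open.

## Appendix. Technical details

### A.1 Notation and tools

Except in the proof of Theorem 3, (K1) and (K2) are in force. The constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $M$. A *cutoff* is a smooth function $\chi$ with values in $[0,1]$. Where it passes between $0$ and $1$ on an interval of length $\ell$, it satisfies $|\chi'|\lesssim\ell^{-1}$ and $|\chi''|\lesssim\ell^{-2}$.

Let $g_x,g'_x\in\mathcal H$ represent the functionals $k(x)$ and $k'(x)$. Their inner products are the covariances of the corresponding values of $G$ and $G'$. The conditional variance of one such functional given others is the maximum of its square over all $k$ with $\|k\|\le1$ at which the others vanish. With $t=|y-x|$, the Cauchy–Schwarz inequality gives

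$$\|g_y'-g_x'\|\le t^{1/2},\qquad\|g_y-g_x-(y-x)g_x'\|\le t^{3/2}.\tag{2}$$

Write $\rho=\operatorname{corr}\{G(x),G(y)\}$ and $\delta=(1-\rho^2)^{1/2}$. The variable $\dot Z(x)=Z'(x)/s(x)$ is standard normal and independent of $Z(x)$. Projecting (2) onto the orthogonal complement of $g_x$ yields

$$\big|\delta\sigma(y)-t\sqrt{h(x)}\big|\le t^{3/2},\qquad\big|\operatorname{cov}\{G(y),\dot Z(x)\}-(y-x)\sqrt{h(x)}\big|\le t^{3/2}.\tag{3}$$

We use four known results.

*Quasi-interpolation* (Schumaker, 2007, Chapters 4 and 6). There is a linear projector $Q$ onto the cubic splines with the following property. On each knot interval $J$ one has $\max_J|Qk|\le C\max_{\tilde J}|k|$, where $\tilde J$ extends $J$ by three knot intervals on each side. In particular, $Qk(x)$ depends only on the values of $k$ within distance $4\Delta$ of $x$. Subtracting a tangent line from $k$, and using Markov's inequality and (K1), gives
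$$\Delta^{-3}\max_J(k-Qk)^2+\int_J\{(Qk)''\}^2\lesssim\int_{\tilde J}(k'')^2.$$
Since $\mu(J)\le M\Delta^{-3}$ by (K2), summation gives

$$\|k-Qk\|^2\lesssim\int(k'')^2,\qquad\|Qk\|\lesssim\|k\|,\qquad k\in W_2^2[a,b].\tag{4}$$

For $K=\infty$, $Q$ is the identity.

*Rice's formula* (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4). Let $V$ be a $C^1$ Gaussian map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ with nondegenerate marginals. Suppose that the roots of $V=v$ are almost surely nondegenerate. Then the expected sum of weights $\zeta(x)$ over these roots is
$$\int E\{\zeta(x)|\det V'(x)|\mid V(x)=v\}\,p_{V(x)}(v)\,dx.$$
The weights are bounded continuous functionals of a jointly Gaussian process or, by monotone convergence, indicators of open events. We apply this to $Z(x)$ and to $\{Z(x),Z(y)\}$, $x<y$. Their roots are nondegenerate by Bulinskaya's lemma.

*Maximal correlation* (Kolmogorov and Rozanov, 1960). The maximal correlation between the $\sigma$-fields generated by two jointly Gaussian families equals that between their linear spans.

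*Poisson approximation* (Arratia et al., 1989, Theorem 1). Let $X_j$ be indicators with means $p_j$, let $\Lambda=\sum_j p_j$, and let $\mathcal N_j\ni j$ be index sets. Then
$$\Big|P\Big(\sum_jX_j=0\Big)-e^{-\Lambda}\Big|\le\min(1,\Lambda^{-1})(b_1+b_2+b_3),$$
where

$$b_1=\sum_j\sum_{i\in\mathcal N_j}p_ip_j,\qquad b_2=\sum_j\sum_{i\in\mathcal N_j\setminus\{j\}}EX_iX_j,\qquad b_3=\sum_jE\big|E(X_j-p_j\mid X_i,\,i\notin\mathcal N_j)\big|.$$

### A.2 Geometry of the mixed model manifold

**Lemma 1** *At every point, $r\gtrsim\Delta$, $\sigma\lesssim r^{3/2}$ and $h\gtrsim\sigma/\sqrt r$. For $t=|y-x|>0$,*

$$\delta\gtrsim\frac{t^{3/2}}{\sigma(x)+t\sqrt{r(x)}+t^{3/2}}.\tag{5}$$

**Proof of Lemma 1**

Suppose that $\mu[x-\ell,x+\ell]\lesssim\ell^{-3}$. We claim that there is $k\in\mathcal H$ with

$$k(z)=z-x\ \text{ for }|z-x|\le\ell/4,\qquad\|k\|^2\lesssim1/\ell.\tag{6}$$

If $\ell\ge16\Delta$, apply $Q$ to $(z-x)\chi(z)$, where $\chi=1$ within distance $\ell/2$ of $x$ and $\chi=0$ beyond distance $\ell$. Then (4) gives (6). For $\ell=64\Delta$ the hypothesis always holds, by (K1) and (K2). The function obtained for this value serves for all smaller $\ell$ as well. This proves the claim. Note that (6) implies $h(x)\gtrsim\ell$, so in particular $r\ge h\gtrsim\Delta$.

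The function $k_x=g_x/\sigma(x)$ has norm one, with $k_x(x)=\sigma(x)$ and $|k_x'(x)|\le\sqrt{r(x)}$. Put $\ell=\frac14\min(\sigma/\sqrt r,\sigma^{2/3})$, evaluated at $x$. By (2), $k_x\ge\sigma(x)/2$ within distance $\ell$ of $x$. Therefore

$$\mu[x-\ell,x+\ell]\le4/\sigma^2(x)\le\ell^{-3}.\tag{7}$$

Hence $r\ge h\gtrsim\min(\sigma/\sqrt r,\sigma^{2/3})$. Whichever term is the minimum, it follows that $\sigma\lesssim r^{3/2}$. Then $\sigma/\sqrt r\lesssim\sigma^{2/3}$, and so $h\gtrsim\sigma/\sqrt r$.

For (5) we use that $\delta\sigma(x)\ge|k(x)|/\|k\|$ whenever $k(y)=0$. If $t<16\Delta$, take the function (6) centred at $y$ with $\ell=64\Delta$. It gives $\delta\sigma(x)\gtrsim t\sqrt\Delta\gtrsim t^{3/2}$.

If $t\ge16\Delta$, take $k=Q(\chi k_x)$, where $\chi$ passes from $1$ on the side of $x$ to $0$ on the side of $y$, on the middle half of the segment between them. Then $k(x)=\sigma(x)$ and $k(y)=0$. On the segment, (2) gives $|k_x'|\le\sqrt{r(x)}+\sqrt t$ and $|k_x|\le\sigma(x)+t\sqrt{r(x)}+t^{3/2}$. By (4) and the product rule, $\|k\|\lesssim t^{-3/2}\{\sigma(x)+t\sqrt{r(x)}+t^{3/2}\}$. ∎

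We now cut $[a,b]$ into *blocks* $I_j=[z_{j-1},z_j]$, $j=1,\dots,N$, where $z_0=a$ and $z_j=\min\{b,\,z_{j-1}+r(z_{j-1})/100\}$. All blocks but the last are called *full*. Let $D_j=I_j\cup I_{j+1}$, with $I_{N+1}=\emptyset$.

Dividing lengths by $r_0$, $G$ by $r_0^{3/2}$ and $\lambda$ by $r_0^3$ gives a model of the same kind, in which $r$ and $h$ are divided by $r_0$. This does not affect $Z$, the measure $\nu(dx)=s(x)dx$, the ratio $\sigma^2/h^3$, or (K1) and (K2). When working in $D_j$ we take $r_0=r(z_{j-1})$ and speak of *standard units*.

In these units (2) shows that $D_j$ has length at most $0.0221$, and that $g_x'$ stays within $0.15$ of a fixed unit vector. So for $x,y\in D_j$, with $\bar\sigma=\max\{\sigma(x),\sigma(y)\}$,

$$r\asymp1,\qquad\sigma\lesssim h\lesssim1,\qquad0.85\,t\le\|g_y-g_x\|\le1.15\,t,\qquad t\le3\bar\sigma.\tag{8}$$

Let $x_*$ minimize $\sigma$ on $D_j$. Then (8) gives $|x-x_*|\le3\sigma(x)$.

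**Lemma 2** *Put $W_*=\sigma(x_*)\sqrt{h(x_*)}$. In standard units, for $x,y\in D_j$ and $\eta>0$,*

$$\sqrt{h(x)}\asymp W_*/\sigma(x)+\sqrt{\sigma(x)},\tag{9}$$

$$\nu\{x\in D_j:h(x)\le\eta^2\}\lesssim\eta,\tag{10}$$

$$\delta\gtrsim(t/\bar\sigma)\max\{\sqrt{h(x)},\sqrt{h(y)}\}.\tag{11}$$

*Furthermore, $\nu(D_j)\lesssim1$ and $\kappa\asymp N\asymp1+\int dx/r$.*

**Proof of Lemma 2**

The quantity $W=\sigma\sqrt h$ is the norm of the exterior product $g_x\wedge g_x'$. We have

$$g_x\wedge g_x'-g_{x_*}\wedge g_{x_*}'=(g_x-g_{x_*})\wedge g_x'+g_{x_*}\wedge(g_x'-g_{x_*}').$$

By (2), the right side has norm $\lesssim|x-x_*|^{3/2}+\sigma(x_*)|x-x_*|^{1/2}\lesssim\sigma(x)^{3/2}$. Thus $|W-W_*|\lesssim\sigma^{3/2}$, while $W\gtrsim\sigma^{3/2}$ by (8). Hence $W\asymp W_*+\sigma^{3/2}$, which is (9).

By (9), $s\asymp W_*\sigma^{-2}+\sigma^{-1/2}$, and $h\le\eta^2$ implies $W_*/(C\eta)\le\sigma\le C\eta^2$. Since $\sigma(x)\ge|x-x_*|/3$, for any $A>0$ we have $\int_{\sigma\ge A}\sigma^{-2}\lesssim1/A$ and $\int_{\sigma\le A}\sigma^{-1/2}\lesssim\sqrt A$. This proves (10).

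For (11) we may assume $\sigma(x)\le\sigma(y)$. From (5) and (8) we get $\delta\bar\sigma\gtrsim t^{3/2}$. Together with (3) this gives $\delta\bar\sigma\gtrsim t\{\sqrt{h(x)}+\sqrt t\}$. It remains to note that, by (9),
$$\sqrt{h(y)}\lesssim W_*/\sigma(x)+\sqrt{\sigma(x)+t}\lesssim\sqrt{h(x)}+\sqrt t.$$

As $h\lesssim1$, (10) gives $\nu(D_j)\lesssim1$. As $s\gtrsim\sigma^{-1/2}\gtrsim1$, every full block has $\nu(I_j)\gtrsim1$. So $N-1\lesssim\kappa\lesssim N$. The reproducing property, applied to the function $y-a$, gives $\int g_a(y)(y-a)\,d\mu(y)=0$. Hence $G(a)$ has nonpositive correlation with some $G(x_i)$, so $\kappa\ge\pi/2$ and $\kappa\asymp N$. Finally, $\int dx/r$ is of order one over a full block and is bounded over the last one. ∎

The next proof adapts a cutoff iteration that is familiar from finite element analysis, see for example Målqvist and Peterseim (2014).

**Lemma 3** *Let $A_m$ be the union of the blocks $I_i$ with $|i-j|\ge m$, where $m\ge2$. The maximal correlation between $G$ on $D_j$ and $G$ on $A_m$ is at most $Ce^{-m/C}$. If $x$ and $y$ are separated by a full block, then $\delta\gtrsim1$.*

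**Proof of Lemma 3**

Since $r\gtrsim\Delta$, there is $m_0\lesssim1$ such that any $m_0$ consecutive full blocks have total length at least $4\Delta$. Put $m'=m+2m_0+1$. Let $k$ lie in the closed span of $\{g_x:x\in D_j\}$, and let $k_m$ be its projection onto the closed span of $\{g_y:y\in A_m\}$. Then $k_m$ is the element of least norm that agrees with $k$ on $A_m$.

Take a cutoff $\chi$ that vanishes on the blocks with $|i-j|<m+m_0$ and equals one on those with $|i-j|>m+m_0$. On a side of $D_j$ where $A_{m'}$ has no block, take $\chi=0$ instead. All transitions then occur in full blocks. There $|k_m|\lesssim r^{3/2}\|k_m\|$ by Lemma 1, and $|k_m'|\le r^{1/2}\|k_m\|$. So $\tilde k=Q(\chi k_m)$ satisfies $\|\tilde k\|\le C\|k_m\|$.

The function $\tilde k$ agrees with $k$ on $A_{m'}$ and vanishes on the blocks with $|i-j|<m$. It is orthogonal to $k$, because it vanishes on $D_j$. It is orthogonal to $k-k_m$, because on every block one of the two functions vanishes. Thus $\tilde k\perp k_m$. Every convex combination of $\tilde k$ and $k_m$ agrees with $k$ on $A_{m'}$, whence

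$$\|k_{m'}\|^2\le\min_{0\le\theta\le1}\{\theta^2C^2+(1-\theta)^2\}\,\|k_m\|^2=\frac{C^2}{1+C^2}\|k_m\|^2.$$

Iteration proves the first claim. For the second, the block next to that of $x$ in the direction of $y$ shows that $t\gtrsim r(x)$. Now use (5) and $\sigma\lesssim r^{3/2}$. ∎

### A.3 Counting crossings

A point at which $Z$, read from left to right, crosses into $[-c,c]$ is an *entrance*. A point at which it crosses out is an *exit*. Let $\mathcal E$ consist of all entrances, together with $b$ if $|Z(b)|>c$. By Rice's formula, $E|\mathcal E|=T(c)$, which we abbreviate to $T$.

Call $x\in\mathcal E\cap I_j$ *redundant* if there is an exit in $D_j$ to the right of $x$. Almost surely, the number of points of $\mathcal E\cap I_j$ that are not redundant is

$$X_j=1\big\{|Z|>c\text{ somewhere in }I_j,\ \ |Z|\le c\text{ on }I_{j+1}\big\}.$$

Put $\Lambda=\sum_jEX_j$. Then $\Pi(c)=P(\sum_jX_j=0)$, and $T-\Lambda$ is the expected number of redundant points.

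**Lemma 4** *For $c\ge1$ one has $0\le T-\Lambda\lesssim T/c$.*

**Proof of Lemma 4**

Consider the pairs $x<y$ in $D_j$ for which $x$ is an entrance and $y$ is an exit. Since $N\asymp\kappa$, it suffices to bound their expected number by $Ce^{-c^2/2}/c$. We use standard units. By symmetry we may take $Z(x)=c$ and $Z(y)=\epsilon c$, with $\epsilon=\pm1$.

Put $\omega=(1-\epsilon\rho)/\delta=\delta/(1+\epsilon\rho)$, so that $\omega\ge\delta/2$. With respect to $\nu\otimes\nu$, the pairs have intensity $e^{-c^2/2}J_\epsilon$, where

$$J_\epsilon=\frac{e^{-c^2\omega^2/2}}{2\pi\delta}\,E\big[\dot Z(x)^-\{\epsilon\dot Z(y)\}^+\ \big|\ Z(x)=c,\ Z(y)=\epsilon c\big].$$

The variable $\epsilon\{Z(y)-\rho Z(x)\}/\delta$ is standard normal, is independent of $Z(x)$, and is conditioned to equal $c\omega$. Let $\gamma$ be its correlation with $\dot Z(x)$. The conditional law of $\dot Z(x)$ is then $N(c\omega\gamma,1-\gamma^2)$. The same holds for $\dot Z(y)$, with another correlation. By the Cauchy–Schwarz inequality,

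$$J_\epsilon\lesssim\delta^{-1}(1+c^2\omega^2)e^{-c^2\omega^2/2}\lesssim\delta^{-1}e^{-c^2\omega^2/4}.\tag{12}$$

Call a pair *near* if $t\le\eta_0\bar\sigma$, and *far* otherwise. By (8) and (9), we can choose $\eta_0=\eta_0(M)>0$ so that near pairs satisfy
$$\sigma(x)\asymp\sigma(y),\qquad h(x)\asymp h(y),\qquad\rho>0,\qquad t\le\tfrac12\min\{\sigma(x),h(x),h(y)\}.$$

*Far pairs.* By (11) and (10), the far pairs with $\delta\le\eta$ have $\nu\otimes\nu$-measure $\lesssim\eta^2$. We split according to $2^{-i-1}<\delta\le2^{-i}$ and use (12). Their contribution to the integral of $J_\epsilon$ is
$$\lesssim\sum_{i\ge0}2^{-i}\exp(-c^24^{-i}/64)\lesssim1/c.$$

*Near pairs with $\epsilon=-1$.* Here $\omega\ge1/\delta$, so (12) gives $J_{-1}\lesssim1/c$. This suffices, since $\nu(D_j)\lesssim1$.

*Near pairs with $\epsilon=1$.* By (2),
$$1-\gamma^2=\operatorname{var}\{G'(x)\mid G(x),G(y)\}/h(x)\le t/h(x)\le1/2,$$
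and $\gamma>0$ by (3). So $\dot Z(x)$ has conditional mean at least $c\delta/4$ and conditional variance at most $t/h(x)$. Likewise, $\dot Z(y)$ has conditional mean at most $-c\delta/4$ and conditional variance at most $t/h(y)$.

If $\xi\sim N(m,v)$ with $m\ge0$, then $E(\xi^-)^2\le ve^{-m^2/(2v)}$. Hence
$$J_1\lesssim\frac{t}{\delta h}\exp\Big(-\frac{c^2\delta^2h}{Ct}\Big).$$
Using $\delta\gtrsim t\sqrt h/\sigma$ from (11), and then $h\gtrsim\sigma$, we obtain

$$J_1\,s(x)s(y)\lesssim\sigma(x)^{-3/2}e^{-c^2t/C}.\tag{13}$$

The integral over $0<t\le\sigma(x)$ is $\lesssim\min\{\sigma(x)^{-1/2},c^{-2}\sigma(x)^{-3/2}\}$. Since $\sigma(x)\ge|x-x_*|/3$, the remaining integral over $x$ is
$$\lesssim\int_0^\infty\min(u^{-1/2},c^{-2}u^{-3/2})\,du=4/c.\qquad∎$$

**Lemma 5** *There is $c_0=c_0(M)$ such that, for $c\ge c_0$, one has $\Lambda\ge T/2$ and*
$$|\Pi(c)-e^{-\Lambda}|\lesssim e^{-c^2/C}\min(T,1).$$

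**Proof of Lemma 5**

The first claim follows from Lemma 4. For the second, apply the Poisson approximation with $\mathcal N_j=\{i:|i-j|\le m\}$ and $m=\lceil C_1c^2\rceil$. The variable $X_j$ is determined by $G$ on $D_j$, and the $X_i$ with $i\notin\mathcal N_j$ are determined by $G$ on $A_m$. So Lemma 3 gives $b_3\lesssim Ne^{-c^2}$ if $C_1$ is large enough. The tube bound on $I_j$ gives $p_j\lesssim e^{-c^2/2}$, so that $b_1\lesssim Nc^2e^{-c^2}$.

For $b_2$, note that $X_jX_{j+1}=0$. If $|i-j|\ge2$ and $X_iX_j=1$, then the maximum of $\pm Z(x)\pm Z(y)$ over $I_i\times I_j$ and over all signs exceeds $2c$. These variables have variance at most $4-1/C$, by Lemma 3. Their maximum has mean at most $2+\nu(I_i)+\nu(I_j)\lesssim1$. The Gaussian concentration inequality therefore gives $EX_iX_j\lesssim e^{-c^2/2-c^2/C}$.

Altogether, $b_1+b_2+b_3\lesssim Ne^{-c^2/2-c^2/C}\lesssim Te^{-c^2/C}$. Finally, $\min(1,\Lambda^{-1})\,T\le2\min(T,1)$. ∎

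### A.4 Proofs for arbitrary designs

**Proof of Theorem 1**

For $c\ge c_0$, Lemmas 4 and 5 give
$$0\le e^{-\Lambda}-e^{-T}\le(T-\Lambda)e^{-T/2}\lesssim\min(T,1)/c.$$
Combining this with Lemma 5 proves (1) for these $c$. For $c<c_0$ it suffices to note that $1-\Pi(c)$ and $1-e^{-T}$ both lie in $[0,\min(T,1)]$. The statement on $\kappa$ is part of Lemma 2. ∎

**Proof of Theorem 2**

Let $\chi$ be a fixed cutoff with compact support that equals one near zero. The functions $\chi(y-x)\sin\pi y$ and $(y-x)\chi(y-x)\sin\pi y$ vanish at the design points and have bounded norms. Their derivatives at $y=x$ are $\pi\cos\pi x$ and $\sin\pi x$. Hence $r\gtrsim1$ for all $\lambda$, and $\kappa\lesssim n$ by Lemma 2.

Put $t=\lambda^{1/4}$. Since $\sigma^2(i)\le\lambda$, (2) gives $\|g_{i\pm t}/t\mp g_i'\|\to0$ as $\lambda\to0$. So the correlation of $Z(i-t)$ and $Z(i+t)$ tends to $-1$. For small $\lambda$ this gives $\kappa\ge n$, and hence the claim on $c_\alpha^2$. In particular $c_\alpha$ is bounded for fixed $n$, so that for small $\lambda$

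$$P\{Z(i-t)>c_\alpha,\ Z(i+t)<-c_\alpha\}\ge\tfrac12\{1-\Phi(c_\alpha)\},\qquad i=1,\dots,n.$$

Once $2t$ is shorter than every full block, this event produces a redundant point in $(i-t,i+t)$. Therefore $T-\Lambda\gtrsim ne^{-c_\alpha^2/2}/c_\alpha\gtrsim\alpha/c_\alpha$. By Lemma 5,
$$\Pi(c_\alpha)-e^{-\alpha}\ge e^{-1}(T-\Lambda)-C\alpha e^{-c_\alpha^2/C},$$
which proves the theorem for large $n$. ∎

**Proof of Theorem 3**

Let $[a,b]=[0,d]$ with an integer $d\ge5$. Take one observation at $0$ and $L$ observations at each of $1,\dots,d$. In case (b) use the interior knots $2,\dots,d-2$. Let $\phi_0,\dots,\phi_d$ be the cardinal functions for cubic spline interpolation at $0,\dots,d$, with natural end conditions in case (a) and not-a-knot conditions in case (b). In both cases $\sum_j\phi_j=1$.

The standardized process can be written as $\boldsymbol v(x)^t\boldsymbol\xi$ with $\boldsymbol\xi=(\xi_0,\dots,\xi_d)^t\sim N(\boldsymbol0,\boldsymbol I_{d+1})$. As $\lambda\to0$, the covariance of the error tends to that of the interpolant of the group means of the $\varepsilon_i$. So $\boldsymbol v$ converges uniformly to the unit vector $\boldsymbol v_L$ proportional to $(\phi_0,L^{-1/2}\phi_1,\dots,L^{-1/2}\phi_d)$.

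The vectors $\boldsymbol v_L(0),\dots,\boldsymbol v_L(d)$ are orthonormal. For small $\lambda$ the length of $\boldsymbol v$ therefore exceeds $d\pi/4$, and the critical value exceeds $c_*=[2\log\{d/(4\alpha)\}]^{1/2}$.

Next we show that $\phi_0$ vanishes on no interval. If it vanishes on $[j,j+1]$, then on $[j-1,j]$ it is a multiple of $(x-j)^3$. For $j\ge2$ this multiple is zero, since $\phi_0(j-1)=0$. So $\phi_0$ would equal $(1-x)_+^3$ on $[0,2]$, which violates either end condition. Hence $\phi_0$ has at most $3d$ zeros.

For each zero $z$, let $\boldsymbol w_z$ be the unit vector proportional to $(0,\phi_1(z),\dots,\phi_d(z))$. Let $L\to\infty$ and $x_L\to x$. If $\phi_0(x)\ne0$, then $\boldsymbol v_L(x_L)$ tends to $\pm(1,0,\dots,0)$. Otherwise its limit points lie in the plane spanned by $(1,0,\dots,0)$ and $\boldsymbol w_x$. Thus

$$\limsup_{L\to\infty}\max_x\{\boldsymbol v_L(x)^t\boldsymbol\xi\}^2\le\xi_0^2+\max_z(\boldsymbol w_z^t\boldsymbol\xi)^2.$$

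Given $\xi_0$, the probability that the right side is at least $c_*^2$ is at most $6d\,[1-\Phi\{(c_*^2-\xi_0^2)_+^{1/2}\}]$. For fixed $\xi_0$ this is $O(1/c_*)$ as $d\to\infty$. By dominated convergence, the unconditional probability tends to zero. It remains to choose first $d$ large, then $L$ large, and then $\lambda$ small. ∎

### A.5 Proofs for regular designs

Theorem 4 requires the return probability of Burkhardt (2008). We include a short derivation from McKean's formula.

**Lemma 6** *Let $B$ be a standard Brownian motion and $y>0$. Let $p(y)$ be the probability that $yu+u^2/2+\int_0^uB<0$ for some $u>0$. Then*

$$p(y)=\frac1\pi\int_0^\infty\frac{e^{-3y(1+z)}}{(1+z)\sqrt z}\,dz,\qquad\int_0^\infty y\,p(y)\,dy=\frac1{24}.$$

**Proof of Lemma 6**

By scaling, we may take the initial velocity to be $1$ and the drift of the velocity to be $y$. Without drift, McKean (1963) showed that the time $t$ and the speed $z$ of the first return to zero have density

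$$\frac{\sqrt3\,z}{\pi t^2}\,e^{-2(1-z+z^2)/t}\,\frac1{\sqrt{\pi t}}\int_0^{6z}e^{-\eta/t}\eta^{-1/2}d\eta.$$

By Girsanov's theorem, $p(y)$ is the integral of this density times $e^{-y(1+z)-y^2t/2}$. Substitute $\eta=2H^2$, where $H=(R^2-1+z-z^2)^{1/2}$, and use

$$\int_0^\infty t^{-5/2}e^{-2R^2/t-y^2t/2}dt=\frac{\sqrt\pi\,(1+2yR)}{4\sqrt2R^3}\,e^{-2yR}.$$

With $S=1+z+2R$, this gives

$$p(y)=\frac{\sqrt3}{2\pi}\int_0^\infty\int_{\sqrt{1-z+z^2}}^{1+z}\frac{z(1+2yR)}{R^2H}\,e^{-yS}\,dR\,dz.$$

Put
$$U=-\frac{2(R+1)}{SH},\qquad V=\frac{R+1}{SH}-\frac{z}{RH}.$$
The identity $(R+1)(R+2z-1)=H^2+zS$ yields

$$\partial_zU+\partial_RV=\frac z{R^2H},\qquad U+2V=-\frac{2z}{RH},\qquad U\partial_zH^2+V\partial_RH^2=\frac{2H}S.$$

By the first two relations, the integrand is the divergence of $e^{-yS}(U,V)$. By the third, the flux through the level curves of $H$ tends to zero as $H\to0$. On the line $R=1+z$ we have $S=3(1+z)$ and $V-U=2/\{(1+z)\sqrt{3z}\}$. The divergence theorem now gives the first formula. The second follows from $\int_0^\infty z^{-1/2}(1+z)^{-3}dz=3\pi/8$. ∎

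**Proof of Theorem 4**

In standard units we now have $\sigma\asymp h\asymp s\asymp1$. Hence $\Gamma=\int\sigma^2h^{-3}d\nu\lesssim\kappa$. By Lemma 5, it suffices to show that

$$T-\Lambda=\frac{e^{-c^2/2}}{24\pi c^2}\{\Gamma+o(\kappa)\}.\tag{14}$$

*Reduction to quick returns.* Fix $L>0$. Let $E_L$ be the expected number of entrances $x$ that are followed, within distance $Lr(x)/c^2$, by an exit through the same boundary. For large $c$ all such points are redundant.

Every other redundant point belongs to a far pair, to a near pair with $\epsilon=-1$, or to a near pair with $\epsilon=1$ and $t\gtrsim L/c^2$. Far pairs now have $\delta\gtrsim1$, by (11). So (12) and (13) give

$$0\le T-\Lambda-E_L\lesssim\kappa e^{-c^2/2}\big(e^{-c^2/C}+c^{-2}e^{-L/C}\big).\tag{15}$$

By Rice's formula,

$$E_L=\frac{e^{-c^2/2}}{\pi c^2}\int\Psi_L(x)\,\nu(dx),\qquad\Psi_L(x)=\int_0^\infty we^{-w^2/(2c^2)}p_L(x,w)\,dw.\tag{16}$$

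Here $p_L(x,w)$ is the probability of such an exit given $Z(x)=c$ and $\dot Z(x)=-w/c$.

*The conditioned process.* Choose units with $r(x)=1$, and write $\sigma$ and $h$ for the values at $x$. Let $G_0(t)$ be the residual of $G(x+t)$ after regression on $G(x)$ and $G'(x)$, and put $B_c(u)=cG_0'(u/c^2)$. Let $t=u/c^2$ with $0<u\le L$. Under the conditioning, (3) and $1-\rho=\delta^2/(1+\rho)$ give

$$\frac ct\{c\,\sigma(x+t)-G(x+t)\}=\{1+o(1)\}\,w\sqrt h+\{1+o(1)\}\frac{uh}{2\sigma}-\frac1u\int_0^uB_c.\tag{17}$$

The $o(1)$ terms are deterministic and uniform in $x$, $u$ and $w$. An exit occurs when (17) becomes negative.

By (2), $\operatorname{var}\{B_c(u)-B_c(u')\}\le|u-u'|$. So $B_c$ is tight, and $\max|B_c|$ has a third moment bounded in terms of $L$. An exit requires $\max|B_c|\ge w\sqrt h/2$, and therefore

$$p_L(x,w)\le\min(1,C_Lw^{-3}).\tag{18}$$

In particular $\Psi_L$ is bounded. The points $x$ with $x+Lr(x)/c^2>b$ have $\nu$-measure $O(L/c^2)$ and can be ignored. Take any sequence of the remaining points.

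*Convergence of $B_c$.* Let $\varphi$ be a nonzero step function on $[0,L]$ and put $\varphi_c(x+t)=c\,\varphi(c^2t)$. Then

$$\operatorname{var}\int\varphi\,dB_c=\sup\Big\{\Big(\int\varphi_ck''\Big)^2\Big/\|k\|^2:\ k\in\mathcal H,\ k(x)=k'(x)=0\Big\}\le\int\varphi^2.$$

We show that this bound is asymptotically attained. Since $c^2\Delta\to0$, there is a continuous linear spline $\psi$ on the knots, supported in $[x,x+L/c^2]$, with $\int(\psi-\varphi_c)^2\to0$. For $K=\infty$ take $\psi=\varphi_c$. Let $k_0\in\mathcal H$ vanish to the left of $x$ and satisfy $k_0''=\psi$.

The length $\ell$ in (7) is now of order one. On $[x,x+\ell]$ both $k_0$ and $k_0'$ are $O(1/c)$, and $\mu[x,x+\ell]\lesssim1$. Let $\chi$ pass from $1$ to $0$ on $[x+\ell/2,x+\ell]$, and put $k=Q(\chi k_0)$. For large $c$, $k=k_0$ near $[x,x+L/c^2]$. Moreover, $\|\chi k_0\|^2=\int\psi^2+O(c^{-2})$, and by (4)

$$\|k-\chi k_0\|=\|(1-\chi)k_0-Q\{(1-\chi)k_0\}\|=O(1/c).$$

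Hence the variance tends to $\int\varphi^2$. With tightness, $B_c$ converges in law in $C[0,L]$ to a standard Brownian motion.

*Conclusion.* Pass to a subsequence along which $\sigma$ and $h$ converge, and use the same letters for the limits. By (17), for all but countably many $w$, $p_L(x,w)$ tends to the probability that
$$w\sqrt h\,u+\frac{hu^2}{2\sigma}-\int_0^uB<0\quad\text{for some }u\le L.$$
By Brownian scaling, this is the probability in Lemma 6 with $y=wh^{3/2}/\sigma$ and with time restricted to $[0,Lh^2/\sigma^2]$. By (18) we may pass to the limit in the integral defining $\Psi_L$.

Since $h/\sigma\asymp1$, Lemma 6 and monotone convergence show that the limit of $\Psi_L(x)$ is within $\eta_L$ of $\sigma^2/(24h^3)$. Here $\eta_L\to0$ as $L\to\infty$, and $\eta_L$ does not depend on the sequence of points. Thus
$$\limsup\,\sup_x\Big|\Psi_L(x)-\frac{\sigma^2(x)}{24h^3(x)}\Big|\le\eta_L,$$
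the supremum being over the points that were not ignored. Combining this with (15) and (16), and letting $L\to\infty$, proves (14).

For a fixed model with $K=\infty$ the conditions hold with some $M$, because $\sigma^2/r^3$ is continuous and positive. Expanding the exponential then gives the last assertion. ∎

**Proof of Corollary 1**

A knot interval contains $o(n\beta)$ design points and $\Delta=o(\beta)$, so (K2) holds eventually. Take any sequence of points $x$. Use $x$ as the origin and $\beta_x=\beta F'(x)^{-1/4}$ as the unit of length. Then $\mu[u_1,u_2]-(u_2-u_1)\to0$ uniformly over bounded subintervals of the rescaled domain, and the rescaled knot spacing tends to zero.

The inverse covariance matrix of $\{G(0),G'(0)\}$ has the quadratic form

$$q_n(\xi_0,\xi_1)=\min\{\|k\|^2:\ k\in\mathcal H,\ k(0)=\xi_0,\ k'(0)=\xi_1\}.$$

For $k\in W_2^2[0,\infty)$ with these initial values, integration by parts gives

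$$\int_0^\infty\{k^2+(k'')^2\}=\int_0^\infty(k''+\sqrt2k'+k)^2+\sqrt2(\xi_0^2+\xi_1^2)+2\xi_0\xi_1.$$

So on the two half-lines the minima of $\int\{k^2+(k'')^2\}$ are the positive definite forms $q_\pm=\sqrt2(\xi_0^2+\xi_1^2)\pm2\xi_0\xi_1$.

Applying $Q$ to smooth functions with compact support shows that $\limsup q_n\le q_++q_-$. The minimizers are then bounded in $W_2^2$ on bounded intervals, so subsequences converge there weakly and in $C^1$. By lower semicontinuity, $\liminf q_n\ge\min(q_+,q_-)$ for every sequence of points. For a fixed $x\in(a,b)$ both half-lines are present in the limit, and $q_n\to q_++q_-=\sqrt8(\xi_0^2+\xi_1^2)$.

In the original units, therefore, $\sigma^2\asymp\beta^3$ and $r\asymp h\asymp\beta$ uniformly, with constants depending on $F$. Also $\beta_xs(x)\to1$ and $\sigma^2(x)/h^3(x)\to8$ for each $x\in(a,b)$. Dominated convergence gives the formula for $\kappa$, as well as $\Gamma/\kappa\to8$.

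It follows that $c_\alpha^2\sim2\log(1/\beta)$ and $\kappa e^{-c_\alpha^2/2}/\pi\to\alpha$. Thus Theorem 4 applies, and its correction term equals $\{\alpha+o(1)\}/(3c_\alpha^2)$. ∎

## References

Arratia, R., Goldstein, L., and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 17:9–25.

Azaïs, J.-M. and Pham, V.-H. (2016). Asymptotic formula for the tail of the maximum of smooth stationary Gaussian fields on non locally convex sets. *Stochastic Process. Appl.*, 126:1385–1411.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley, Hoboken.

Bastian, P. (2026). Fair confidence bands for rough functional data. arXiv:2612.14908.

Burkhardt, T. W. (2008). First-passage and extreme-value statistics of a particle subject to a constant force plus a random force. *J. Stat. Phys.*, 133:217–230.

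Claeskens, G., Krivobokova, T., and Opsomer, J. (2009). Asymptotic properties of penalized spline estimators. *Biometrika*, 96:529–544.

Eilers, P. H. C. and Marx, B. D. (1996). Flexible smoothing with B-splines and penalties. *Statist. Sci.*, 11:89–121.

Hotelling, H. (1939). Tubes and spheres in n-spaces, and a class of statistical problems. *Amer. J. Math.*, 61:440–460.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.*, 5:204–208.

Kratz, M. F. and Rootzén, H. (1997). On the rate of convergence for extremes of mean square differentiable stationary normal processes. *J. Appl. Probab.*, 34:908–923.

Krivobokova, T., Kneib, T., and Claeskens, G. (2010). Simultaneous confidence bands for penalized spline estimators. *J. Amer. Statist. Assoc.*, 105:852–863.

Kuriki, S. and Wynn, H. P. (2019). Optimal experimental design that minimizes the width of simultaneous confidence bands. *Electron. J. Stat.*, 13:1099–1134.

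Målqvist, A. and Peterseim, D. (2014). Localization of elliptic multiscale problems. *Math. Comp.*, 83:2583–2603.

McKean, H. P. (1963). A winding problem for a resonator driven by a white noise. *J. Math. Kyoto Univ.*, 2:227–235.

Naiman, D. (1986). Conservative confidence bands in curvilinear regression. *Ann. Statist.*, 14:896–906.

O'Sullivan, F. (1986). A statistical perspective on ill-posed inverse problems (with discussion). *Statist. Sci.*, 1:502–527.

Ruppert, D., Wand, M., and Carroll, R. (2003). *Semiparametric Regression.* Cambridge University Press, Cambridge.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd edition. Cambridge University Press, Cambridge.

Slepian, D. (1963). On the zeros of Gaussian noise. In Rosenblatt, M., editor, *Time Series Analysis*, pages 104–115. Wiley, New York.

Sun, J. (1993). Tail probabilities of the maxima of Gaussian random fields. *Ann. Probab.*, 21:34–71.

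Sun, J. and Loader, C. R. (1994). Simultaneous confidence bands for linear regression and smoothing. *Ann. Statist.*, 22:1328–1345.

Takemura, A. and Kuriki, S. (2002). On the equivalence of the tube and Euler characteristic methods for the distribution of the maximum of Gaussian fields over piecewise smooth domains. *Ann. Appl. Probab.*, 12:768–796.

Takemura, A. and Kuriki, S. (2003). Tail probability via the tube formula when the critical radius is zero. *Bernoulli*, 9:535–558.

Taylor, J., Takemura, A., and Adler, R. J. (2005). Validity of the expected Euler characteristic heuristic. *Ann. Probab.*, 33:1362–1396.

Wahba, G. (1978). Improper priors, spline smoothing and the problem of guarding against model errors in regression. *J. R. Stat. Soc. Ser. B*, 40:364–372.

Wong, E. (1966). Some results concerning the zero-crossings of Gaussian noise. *SIAM J. Appl. Math.*, 14:1246–1254.

Yang, Y., Bhattacharya, A., and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

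Yoo, W. W. and van der Vaart, A. W. (2017). The Bayes Lepski's method and credible bands through volume of tubular neighborhoods. arXiv:1711.06926.
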